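\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}[1]{\mathcal{#1}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\CPP}{\mathrm{CPP}}
\newcommand{\AP}{\mathrm{AP}}
\newcommand{\GCPP}{\mathrm{GCPP}}
\newcommand{\DI}{\D_{(x,y)}\pi_{\Var I}}
\newcommand{\DO}{\D_{(x,y)}\pi_{\Var O}}
\newcommand{\proj}{\mathrm{P}_{\Var I}}

\title{The condition number of Riemannian approximation problems:\\
a short proof by backward error}
\author{Claude}
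\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider least-squares formulations of inverse problems whose exact inputs
form a smooth embedded submanifold of Euclidean space and whose input--output
pairs form a smooth embedded manifold of the same dimension. Breiding and
Vannieuwenhoven expressed the condition number of their critical points through
the Riemannian Hessian of the squared distance. We give a short, self-contained
proof of their theorem. The Riemannian gradient at a point is the smallest
change of the input that makes this point critical. This yields explicit
coordinates on the set of critical tuples, in which the theorem is read off from
one block diagonal derivative. The argument needs neither the implicit function
theorem nor transversality, and it treats well-posed and ill-posed tuples
together.
\end{abstract}

\section{Introduction}
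Suppose that the parameters $y$ of a model range over a Riemannian manifold
$\Var O$, and that the observations $x=F(y)$ it can produce lie on a submanifold
$\Var I\subset\R^n$. A measured vector $a\in\R^n$ will usually miss $\Var I$, so
one estimates $y$ by minimizing $\|F(y)-a\|$. More generally, the admissible
pairs $(x,y)$ may form a \emph{solution manifold}
$\Var S\subset\Var I\times\Var O$ that is not a graph. The task is then
\begin{equation}\tag{IPIP}\label{eq:ipip}
 \min_{(x,y)\in\Var S}\ \frac12\|x-a\|^2,
\end{equation}
with input $a$ and output $y$. Breiding and Vannieuwenhoven \cite{BV} call this
an \emph{implicit parameter identification problem}. Their main theorem,
\cite[Theorem 6.2]{BV}, determines how sensitive $y$ is to $a$ when $x$ is a
critical point of the squared distance to $a$. The purpose of this paper is to
simplify its proof.

\subsection{The condition number of an implicit problem}
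Rice's condition number of a map $f$ between Riemannian manifolds is
\begin{equation}\label{eq:rice}
 \kappa[f](a):=\limsup_{b\to a}\frac{\dist(f(b),f(a))}{\dist(b,a)} .
\end{equation}
For smooth $f$ it equals the operator norm $\|\D_af\|$ of the derivative
\cite[Theorem 4]{Rice}.

A problem with several solutions is described by an embedded submanifold
$\Var G$ of a product, in which one factor $\Var X$ holds the inputs, another
factor $\Var O$ holds the outputs, and $\dim\Var G=\dim\Var X$. Let
$\Pi_{\Var X}$ and $\Pi_{\Var O}$ be the projections of $\Var G$ to these
factors. The condition number used in \cite[(1.2)]{BV}, which comes from
\cite{BCSS,BC}, is
\begin{equation}\label{eq:kappa}
 \kappa[\Var G](p):=\bigl\|(\D_p\Pi_{\Var O})(\D_p\Pi_{\Var X})^{-1}\bigr\|,
 \qquad p\in\Var G.
\end{equation}
As in \cite{BV}, a norm that contains the inverse of a singular map has the
value $\infty$. The tuple $p$ is \emph{well-posed} if $\D_p\Pi_{\Var X}$ is
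invertible, and \emph{ill-posed} otherwise. The motivation for \eqref{eq:kappa}
is that, at a well-posed tuple, the inverse function theorem provides a local
solution map, and \eqref{eq:kappa} is Rice's number for that map.

Our standing hypothesis is the following.

\begin{assumption}\label{ass}
$\Var I\subset\R^n$ is a smooth embedded submanifold of dimension $m$ with the
Euclidean metric, $\Var O$ is a smooth Riemannian manifold, and
$\Var S\subset\Var I\times\Var O$ is a smooth embedded submanifold of
dimension $m$.
\end{assumption}

We write $\pi_{\Var I}$ and $\pi_{\Var O}$ for the projections of $\Var S$, and
$\Var W$ for the open set of $(x,y)\in\Var S$ at which $\DI$ is invertible. In
\cite{BV} it is also assumed that $\pi_{\Var I}$ is surjective and that $\Var W$
is dense. We never need the former, and we need the latter only for statements
about density.

\subsection{Related work}
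When $\Var S$ is the graph of the identity, the underlying geometry is
classical. The proofs known to us follow one of two routes.

The first differentiates the endpoint map $(x,\eta)\mapsto x+\eta$ of the normal
bundle, as did Weyl \cite{Weyl}. Milnor \cite[\S6]{Milnor} does this in a normal
frame. He computes the Hessian of the squared distance separately and finds that
both degenerate at the same points. Formulas for the derivative of the nearest
point map appear in \cite{Abatzoglou,DH,LS}. The derivation closest to ours is
that of Hielscher and Lippert \cite[Lemma 2.6 and Theorem 2.7]{HL}. They work
within the reach of a compact manifold, and split the tangent space of the
normal bundle using parallel normal fields. The proof in \cite{BV} also takes
this route. It quotes Weyl's computation, characterizes the degenerate critical
points by a kernel argument, joins the critical locus to $\Var S$ by
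transversality, and then follows derivatives through a diagram of projections.

The second route applies the implicit function theorem to the first-order
conditions, as is standard in parametric optimization \cite{Fiacco}. The
shortest written argument that we know is the one by Noferini and Poloni
\cite[proof of Theorem 1.9]{NP}. Assuming a unique nearest point and an
invertible Hessian, they obtain a differentiable solution map from the implicit
function theorem and find its derivative from the Weingarten equation. To arrive
at the theorem of \cite{BV}, one must carry this over to all critical points,
compose with a local inverse of $\pi_{\Var I}$, and prove conversely that a
singular Hessian makes the tuple ill-posed.

\subsection{Main contributions}
Under Assumption \ref{ass} we prove the three main results of \cite{BV}, namely
its Theorems 4.3, 5.2 and 6.2; the second concerns inputs in a tubular
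neighborhood. They are Theorems \ref{thm:cpp}, \ref{thm:ap} and \ref{thm:gcpp}
below. The formulas belong to \cite{BV}, and our contribution is the argument.
For the general theorem it consists of Lemma~\ref{lem:backward} and the first
proof in Appendix~\ref{app:main}.

We move the solution from $x$ to a nearby point $z$ and ask for the input
closest to $a$ that has $z$ as a critical point. The answer is exactly $a+g(z)$,
where $g$ is the Riemannian gradient of $z\mapsto\frac12\|z-a\|^2$. We take this
input as the origin of the affine normal space at $z$. This removes three steps
from the proofs described above.
\begin{enumerate}
\item No nonlinear equation is solved. Our change of coordinates and its inverse
are explicit, so neither the implicit function theorem nor transversality is
required.
\item No computation is needed to recognize the Hessian. The only nonlinear term
that contributes to the derivative is the gradient, and its derivative is the
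Hessian. Normal frames, parallel transport and the second fundamental form play
no part in this.
\item No converse is proved separately, and $\Var S$ is not attached afterwards.
The coordinates exist at every tuple and for every $\Var S$. One block diagonal
map gives both the criterion for well-posedness and the formula.
\end{enumerate}
As a by-product, the whole set of critical tuples is a manifold, which \cite{BV}
shows for its well-posed part.

Several ideas that we use are familiar. Parametrizing critical pairs by the
solution rather than the input is the idea behind the endpoint map and the
Euclidean distance correspondence \cite{DHOST}. Reading a residual as a backward
error is a basic technique of numerical linear algebra
\cite[Chapter 7]{Higham}. Identifying nearby subspaces by means of their
projectors is common in perturbation theory \cite[Chapter I]{Kato}.

\subsection{Outline}
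Section \ref{sec:prelim} fixes the notation, and Section \ref{sec:backward}
contains the lemma on the gradient. Sections \ref{sec:cpp}, \ref{sec:ap} and
\ref{sec:gcpp} state the results for the identity problem, for global
minimizers, and for general critical points. Section \ref{sec:local} draws a
consequence for well-posed local minimizers. The theorems are proved in
Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}
For $z\in\Var I$, let $\T_z\Var I\subset\R^n$ be the tangent space,
$\N_z\Var I$ its orthogonal complement, and $P_z$ the orthogonal projector of
$\R^n$ onto $\T_z\Var I$. The matrix $P_z$ is smooth in $z$, because it equals
$J(J^TJ)^{-1}J^T$ for the Jacobian $J$ of a local parametrization. Identity maps
are written $\id$.

\subsection{Gradient and Hessian of the squared distance}
For $a\in\R^n$, put $d_a:\Var I\to\R$, $z\mapsto\frac12\|z-a\|^2$. Its
derivative at $z$ is $u\mapsto\langle z-a,u\rangle$, so its Riemannian gradient
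is
\begin{equation}\label{eq:g}
 g:\Var I\to\R^n,\qquad g(z)=P_z(z-a).
\end{equation}
Thus $x$ is a critical point of $d_a$ if and only if $\eta:=a-x$ lies in
$\N_x\Var I$. The Riemannian Hessian is, by definition, the tangential part of
the derivative of the gradient \cite[Section 2.5]{BV}. At a critical point we
denote it by
\begin{equation}\tag{H}\label{eq:H}
 H_\eta:=\mathrm{Hess}_x(d_a)=P_x\,\D_xg:\ \T_x\Var I\to\T_x\Var I .
\end{equation}

\subsection{The Weingarten map}
If $\xi$ is a smooth normal field with $\xi(x)=\eta$, the Weingarten map is
$S_\eta:=-P_x\,\D_x\xi$. For a tangent field $Y$, differentiating
$\langle\xi,Y\rangle=0$ gives
$\langle S_\eta u,Y(x)\rangle=\langle\eta,(\D_xY)u\rangle$. Hence $S_\eta$ is
independent of $\xi$, is linear in $\eta$, and represents the second fundamental
form contracted with $\eta$. We use $S_\eta$ only to interpret $H_\eta$ as
curvature and to prove density.

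\section{Measuring backward error with the gradient}\label{sec:backward}
The inputs $b$ for which a given $z\in\Var I$ is a critical point of $d_b$ form
the affine space $z+\N_z\Var I$. The next lemma describes this space relative to
a fixed input $a$.

\begin{lemma}\label{lem:backward}
Let $a\in\R^n$ and let $g$ be as in \eqref{eq:g}.
\begin{enumerate}
\item[(i)] For all $z\in\Var I$ we have $z+\N_z\Var I=a+g(z)+\N_z\Var I$.
\item[(ii)] If $g(x)=0$ and $\eta=a-x$, then $\D_xg=H_\eta=\id-S_\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The vector $\xi(z):=a+g(z)-z=(\id-P_z)(a-z)$ lies in $\N_z\Var I$, which
gives~(i). Now differentiate $g(z)=P_zg(z)$ at $x$. Since $g(x)=0$, the product
rule leaves $\D_xg=P_x\,\D_xg=H_\eta$. Finally, $\xi(x)=\eta$, so
$S_\eta=-P_x\,\D_x\xi=\id-H_\eta$.
\end{proof}

Because $g(z)$ is orthogonal to $\N_z\Var I$, part (i) says that $a+g(z)$ is the
input closest to $a$ for which $z$ is critical. So $\|g(z)\|$ is the
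\emph{backward error} of $z$ as a critical point of $d_a$.

\section{The condition number of critical points}\label{sec:cpp}
We begin with the case in which $\Var O=\Var I$ and $\Var S$ is the diagonal of
$\Var I\times\Var I$. The output is then the critical point itself, and the
\emph{critical point problem} is
\begin{equation}\tag{CPP}\label{eq:cpp}
 \Var S_\CPP:=\{(a,x)\in\R^n\times\Var I\mid a-x\in\N_x\Var I\}.
\end{equation}
We denote its set of well-posed tuples by $\Var W_\CPP$.

\begin{theorem}[Critical points]\label{thm:cpp}
Under Assumption \ref{ass}, $\Var S_\CPP$ is an embedded submanifold of
$\R^n\times\Var I$ of dimension $n$. For $(a,x)\in\Var S_\CPP$ and $\eta=a-x$,
\[
 \kappa[\Var S_\CPP](a,x)=\|H_\eta^{-1}\|,
\]
and $(a,x)\in\Var W_\CPP$ if and only if $H_\eta$ is invertible.
\end{theorem}

By Lemma \ref{lem:backward}(ii), the ill-posed tuples are those for which $1$ is
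an eigenvalue of $S_\eta$.

\section{The condition number of global minimizers}\label{sec:ap}
For global minimizers of \eqref{eq:ipip}, the hypothesis of
\cite[Theorem 5.2]{BV} is that the input lies in a tubular neighborhood $\Var T$
of the following kind. There is a continuous function
$\delta:\Var I\to(0,\infty)$ such that $(z,\nu)\mapsto z+\nu$ is a
diffeomorphism from
\[
 \{(z,\nu)\mid z\in\Var I,\ \nu\in\N_z\Var I,\ \|\nu\|<\delta(z)\}
\]
onto the open set $\Var T\subset\R^n$, and for these pairs $z$ is the unique
point of $\Var I$ nearest to $z+\nu$. In particular, the nearest point map
$\proj:\Var T\to\Var I$, $z+\nu\mapsto z$, is smooth. The \emph{approximation
problem} is
\begin{equation}\tag{AP}\label{eq:ap}
 \Var S_\AP:=\{(a,y)\in\Var T\times\Var O\mid(\proj(a),y)\in\Var S\},
\end{equation}
and $\Var W_\AP$ is the subset on which $(\proj(a),y)\in\Var W$.

\begin{theorem}[Global minimizers]\label{thm:ap}
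Under Assumption \ref{ass} and with $\Var T$ as above, $\Var S_\AP$ is an
embedded submanifold of $\Var T\times\Var O$ of dimension $n$. Let
$(a,y)\in\Var S_\AP$, $x=\proj(a)$ and $\eta=a-x$. Then $H_\eta$ is invertible
and
\[
 \kappa[\Var S_\AP](a,y)=\bigl\|(\DO)(\DI)^{-1}H_\eta^{-1}\bigr\|.
\]
This number is finite if and only if $\DI$ is invertible, that is, if and only
if $(a,y)\in\Var W_\AP$. The set $\Var W_\AP$ is open in $\Var S_\AP$, and it is
dense if $\Var W$ is dense in $\Var S$.
\end{theorem}

Thus $\Var S_\AP$ is always a manifold, despite a remark to the contrary in
\cite[Section 5]{BV}, and \eqref{eq:kappa} applies at all of its points.

\section{The condition number of generalized critical points}\label{sec:gcpp}
We now allow any $\Var S$ and any critical point. The \emph{generalized critical
point problem} is
\begin{equation}\tag{GCPP}\label{eq:gcpp}
 \Var S_\GCPP:=\{(a,x,y)\in\R^n\times\Var S\mid a-x\in\N_x\Var I\},
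\end{equation}
with input $\Pi_{\R^n}(a,x,y)=a$ and output $\Pi_{\Var O}(a,x,y)=y$. Following
\cite{BV}, we let $\Var W_\GCPP$ consist of the triples with
$(a,x)\in\Var W_\CPP$ and $(x,y)\in\Var W$. Here is the main theorem.

\begin{theorem}[Generalized critical points]\label{thm:gcpp}
Under Assumption \ref{ass}, $\Var S_\GCPP$ is an embedded submanifold of
$\R^n\times\Var S$ of dimension $n$. For every $(a,x,y)\in\Var S_\GCPP$, with
$\eta=a-x$,
\[
 \kappa[\Var S_\GCPP](a,x,y)=\bigl\|(\DO)(\DI)^{-1}H_\eta^{-1}\bigr\|.
\]
Moreover, the following are equivalent:
\begin{enumerate}
\item[(a)] $\D_{(a,x,y)}\Pi_{\R^n}$ is invertible;
\item[(b)] $H_\eta$ and $\DI$ are both invertible;
\item[(c)] $(a,x,y)\in\Var W_\GCPP$.
\end{enumerate}
\end{theorem}

At a well-posed triple the formula is the supremum of
$\|\dot y\|/\|H_\eta\dot x\|$ over the nonzero vectors
$(\dot x,\dot y)\in\T_{(x,y)}\Var S$. By Section \ref{sec:backward}, this is the
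worst first-order ratio of forward error to backward error. We also recover
\cite[Lemmas 4.2 and 6.1]{BV}.

\begin{corollary}\label{cor:dense}
$\Var W_\GCPP$ is open in $\Var S_\GCPP$, and it is dense if $\Var W$ is dense
in $\Var S$. In particular, $\Var W_\CPP$ is open and dense in $\Var S_\CPP$.
\end{corollary}
\begin{proof}
Condition (a) is open. Given $(a,x,y)\in\Var S_\GCPP$, choose $(z,w)\in\Var W$
close to $(x,y)$. Then $\nu=a+g(z)-z\in\N_z\Var I$ is close to $a-x$. The triple
$(z+t\nu,z,w)$ satisfies (b) unless $\det(\id-tS_\nu)=0$. This polynomial in $t$
equals $1$ at $t=0$, so it has finitely many roots, and we can take $t$
arbitrarily close to $1$.
\end{proof}

\begin{remark}[Ill-posed tuples]
At the ill-posed tuples of \eqref{eq:ap}, \cite[Section 5]{BV} refers to Rice's
quotient instead of \eqref{eq:kappa}. This also gives $\infty$. Suppose that
some $(\dot x,\dot y)\in\T_{(x,y)}\Var S$ has $H_\eta\dot x=0$ and
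$\dot y\ne0$. Take a curve $(z_t,w_t)$ in $\Var S$ through $(x,y)$ with this
velocity, and put $b_t=a+g(z_t)$. By Lemma \ref{lem:backward} we have
$(b_t,z_t,w_t)\in\Var S_\GCPP$ and $\|b_t-a\|=o(t)$, whereas
$\dist(w_t,y)=|t|\,\|\dot y\|+o(t)$. So the change of the output is not bounded
by any multiple of the change of the input. At an ill-posed tuple of
\eqref{eq:ap}, any nonzero vector in the kernel of $\DI$ will do, and
$(b_t,w_t)\in\Var S_\AP$ for small $t$ by \eqref{eq:section} below. At an
ill-posed tuple of \eqref{eq:cpp}, take $0\neq\dot x=\dot y\in\ker H_\eta$.

For \eqref{eq:gcpp} such a vector need not exist. Let $\Var I\subset\R^2$ be the
unit circle, $\Var O=\R$ and $\Var S=\Var I\times\{0\}$. The output is constant,
yet $H_\eta=0$ at $a=0$. The value $\infty$, both here and in \cite{BV}, then
records only that the critical point is degenerate. In this example the
condition number is $0$ for $a\ne0$, so the continuity stated in
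\cite[Corollary 6.3]{BV} can fail at ill-posed triples.
\end{remark}

\section{Consequences for local minimizers}\label{sec:local}
A well-posed local minimizer stays a minimizer when the input is perturbed, so
Theorem \ref{thm:gcpp} also measures the sensitivity of a localized minimization
problem. This is the content of \cite[Theorem 7.3]{BV}. Since it asserts that a
solution map exists, its proof does use the inverse function theorem, together
with a standard compactness argument.

\begin{theorem}[Local minimizers]\label{thm:local}
Under Assumption \ref{ass}, let $(a,x,y)\in\Var W_\GCPP$ and suppose that $x$ is
a local minimizer of $d_a$. Then there are open neighborhoods
$\Var A\subset\R^n$ of $a$ and $\Var N\subset\Var W$ of $(x,y)$ such that
$\pi_{\Var I}$ maps $\Var N$ diffeomorphically onto an open subset of $\Var I$
and, for every $b\in\Var A$, the function $d_b\circ\pi_{\Var I}$ has a unique
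minimizer $(z(b),\rho(b))$ on $\Var N$. The minimizer is smooth in $b$, and
\[
 \kappa[\rho](b)=\kappa[\Var S_\GCPP](b,z(b),\rho(b)).
\]
\end{theorem}

\appendix
\section{Proofs of the theorems}\label{app}

\subsection{Proofs for Sections \ref{sec:cpp} and \ref{sec:gcpp}}\label{app:main}

\begin{proof}[Proof of Theorems \ref{thm:cpp} and \ref{thm:gcpp}]
Fix $(a,x,y)\in\Var S_\GCPP$, so that $g(x)=0$. Put $L_z:=\id+P_x-P_z$. As
$L_x=\id$, the matrix $L_z$ is invertible for all $(z,w)$ in an open
neighborhood $\Var U\subset\Var S$ of $(x,y)$. It sends $v\in\N_x\Var I$ to
$v-P_zv\in\N_z\Var I$, so $L_z(\N_x\Var I)=\N_z\Var I$ by equality of
dimensions. The map
\[
 \Psi(v,z,w):=\bigl(a+g(z)+L_zv,\ z,\ w\bigr)
\]
is a diffeomorphism of $\R^n\times\Var U$, with inverse
$(b,z,w)\mapsto(L_z^{-1}(b-a-g(z)),z,w)$. By Lemma~\ref{lem:backward}(i) it maps
$\N_x\Var I\times\Var U$ onto $\Var S_\GCPP\cap(\R^n\times\Var U)$. Since the
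triple was arbitrary, $\Var S_\GCPP$ is an embedded submanifold of dimension
$(n-m)+m=n$.

We have $\Psi(0,x,y)=(a,x,y)$. The derivative of $L_z$ contributes nothing at
this point, because $v=0$. So, by Lemma \ref{lem:backward}(ii), the derivatives
of $\Pi_{\R^n}$ and $\Pi_{\Var O}$ in the coordinates $\Psi$ send
$(\dot v,\dot s)\in\N_x\Var I\times\T_{(x,y)}\Var S$ to
\begin{equation}\label{eq:block}
 \dot a=\dot v+H_\eta(\DI)\,\dot s
 \qquad\text{and}\qquad
 \dot y=(\DO)\,\dot s .
\end{equation}
With respect to $\R^n=\N_x\Var I\oplus\T_x\Var I$, the first map is block
diagonal with blocks $\id$ and $H_\eta(\DI)$. Both factors of the second block
act between $m$-dimensional spaces, so (a) and (b) are equivalent. If they fail,
both sides of the asserted formula are $\infty$. If they hold, then
\eqref{eq:block} gives
\[
 \dot y=(\DO)(\DI)^{-1}H_\eta^{-1}P_x\,\dot a .
\]
The formula follows, because $P_x$ maps the unit ball of $\R^n$ onto that of
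$\T_x\Var I$.

Taking for $\Var S$ the diagonal of $\Var I\times\Var I$ gives Theorem
\ref{thm:cpp}. In particular, $(a,x)\in\Var W_\CPP$ exactly when $H_\eta$ is
invertible. For general $\Var S$, condition (c) is therefore a restatement
of~(b).
\end{proof}

\subsection{Proof for Section \ref{sec:ap}}

\begin{proof}[Proof of Theorem \ref{thm:ap}]
The graph map $(a,y)\mapsto(a,\proj(a),y)$ is a smooth embedding of
$\Var T\times\Var O$ that preserves the input and the output. By the definition
of $\Var T$, it maps $\Var S_\AP$ onto the open subset of $\Var S_\GCPP$ on
which $\|a-x\|<\delta(x)$. The manifold structure and the formula therefore
follow from Theorem \ref{thm:gcpp}.

Fix $(a,y)\in\Var S_\AP$ and $x=\proj(a)$. For $z\in\Var I$ near $x$, the vector
$a+g(z)-z\in\N_z\Var I$ is shorter than $\delta(z)$, by continuity. Hence
\begin{equation}\label{eq:section}
 \proj(a+g(z))=z .
\end{equation}
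Differentiating at $x$ gives $(\D_a\proj)H_\eta=\id$, so $H_\eta$ is invertible.
Thus $\Var W_\AP$ is the preimage of $\Var W_\GCPP$ under the graph map, and the
remaining claims follow from Theorem \ref{thm:gcpp} and
Corollary~\ref{cor:dense}.
\end{proof}

\subsection{Proof for Section \ref{sec:local}}

\begin{proof}[Proof of Theorem \ref{thm:local}]
By Theorem \ref{thm:gcpp} and the inverse function theorem, there are open
neighborhoods $\Var A_0$ of $a$ and $\Var U\subset\Var W$ of $(x,y)$ with the
following properties: $\Pi_{\R^n}$ maps
$\Var V:=\Var S_\GCPP\cap(\Var A_0\times\Var U)$ diffeomorphically onto an open
set, and $\pi_{\Var I}$ maps $\Var U$ diffeomorphically onto an open set on
which $x$ minimizes $d_a$. Write $f_b=d_b\circ\pi_{\Var I}$. If $b\in\Var A_0$
and $s\in\Var U$ is a local minimizer of $f_b$, then $(b,s)\in\Var V$. Hence
$f_b$ has at most one local minimizer in $\Var U$.

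Let $\Var N$ be an open neighborhood of $(x,y)$ whose closure is a compact
subset of $\Var U$. By the uniqueness just shown, $f_a>f_a(x,y)$ on the compact
set $\partial\Var N$. So $f_b>f_b(x,y)$ on $\partial\Var N$ for all $b$ in an
open neighborhood $\Var A\subset\Var A_0$ of $a$. For these $b$ the minimum of
$f_b$ over $\overline{\Var N}$ is attained in $\Var N$. The minimizer is then
unique, and $(b,z(b),\rho(b))=(\Pi_{\R^n}|_{\Var V})^{-1}(b)$. It is therefore
smooth in $b$, and by the chain rule $\kappa[\rho](b)=\|\D_b\rho\|$ equals
\eqref{eq:kappa} at this triple.
\end{proof}

\end{document}
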